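# The exact convergence region of the relaxed primal-dual fixed point algorithm with dynamic stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the relaxed primal-dual fixed point algorithm for minimizing $f_1(Dx)+f_2(x)$, with stepsizes $\gamma,\lambda$ and Mann parameter $\alpha\in[0,1)$. We determine all triples $(\gamma,\lambda,\alpha)$ for which it converges on every convex problem of this form. The region is given by three explicit inequalities, one of which couples the two stepsizes. It contains arbitrarily large values of $\gamma$ and of $\lambda$, and its slice $\alpha=0$ is the rectangle of Li and Yan. Convergence also holds for dynamic parameters that tend to a point of the region and have bounded variation up to a square-summable term. An example shows that some restriction on their variation is necessary. Under the usual additional assumptions, convergence with constant parameters is linear throughout the region.

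**MR(2000) Subject Classification** 47H09, 90C25

## 1 Introduction

This paper is concerned with the choice of parameters in a splitting method for the problem
$$\min_{x\in\mathcal X}\ f_1(Dx)+f_2(x).\tag{1.1}$$
Here $D:\mathcal X\to\mathcal Y$ is a nonzero linear map between Euclidean spaces, $f_1$ is proper, lower semicontinuous and convex, and $f_2$ is convex with a $1/\beta$-Lipschitz gradient. Total variation restoration is a typical instance, with $f_2(x)=\frac12\|Ax-b\|^2$ and $D$ a discrete gradient. We assume throughout that
$$Z=\{(y,x):\ y\in\partial f_1(Dx),\ \nabla f_2(x)+D^Ty=0\}$$
is nonempty. This holds, for example, if (1.1) has a solution and $f_1$ is finite. If $(y,x)\in Z$, then $x$ solves (1.1).

Chen, Huang and Zhang [2] introduced the primal-dual fixed point algorithm PDFP²O for (1.1); the same iteration appears in [3, 4]. They proved convergence, with any Mann parameter $\alpha\in[0,1)$, for
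$$\gamma<2\beta,\qquad \lambda\|D\|^2\le1.\tag{1.2}$$
Wen, Yue, Tang and Peng [1] let all three parameters depend on the iteration. Their main result [1, Theorem 3.3] asserts convergence when the stepsizes vary within the range (1.2). For constant stepsizes and $\alpha=0$, Li and Yan [5] enlarged the range to $\gamma<2\beta$, $\lambda\|D\|^2<4/3$, and showed that it is sharp. The recent rates of Dai and Yan [6] are proved in the same rectangle.

These analyses rest on a Fejér-type inequality for the unrelaxed step. We show that the relaxed algorithm converges far beyond the range where such an inequality holds. With constant parameters, it converges on every problem **if and only if**
$$(1-\alpha)\gamma<2\beta,\tag{R1}$$
$$(1-\alpha)(3+\alpha)\,\lambda\|D\|^2<4,\tag{R2}$$
$$\bigl(1-\psi_\alpha(\beta/\gamma)\bigr)\,\lambda\|D\|^2<1\quad\text{in case }\alpha>1/5,\tag{R3}$$
where
$$\psi_\alpha(\ell)=\begin{cases}\dfrac{4\alpha(1+\alpha)\,\ell(1-\ell)}{(1+\alpha-\ell)^2},&0<\ell\le1-\alpha,\\[2mm](1+\alpha)\,\ell,&\ell\ge1-\alpha.\end{cases}$$

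We prove sufficiency for the dynamic algorithm of [1], under a condition on how the parameters vary. No such condition appears in [1], but one is needed: Section 5 gives a counterexample to [1, Theorem 3.3] as stated.

Section 2 presents the algorithm and the notation. Section 3 proves that (R1)–(R3) are sufficient and necessary, and then derives a linear rate. Section 4 relates the results and the method to earlier work. Section 5 contains examples.

## 2 The fixed point algorithm and its parameters

Write $\operatorname{prox}_f(q)=\arg\min_p\{f(p)+\frac12\|p-q\|^2\}$. The following scheme is Algorithm 6 of [1]. With constant parameters it is PDFP²O$_\kappa$ of [2].

**Algorithm 1.** Choose $u_0=(v_0,x_0)$, $\gamma_n,\lambda_n>0$ and $\alpha_n\in[0,1)$, and put $r_n=\gamma_n/\lambda_n$. For $n\ge0$ compute
$$\begin{cases}z_n=x_n-\gamma_n\nabla f_2(x_n),\\ \tilde v_n=(I-\operatorname{prox}_{r_nf_1})\bigl(Dz_n+(I-\lambda_nDD^T)v_n\bigr),\\ \tilde x_n=z_n-\lambda_nD^T\tilde v_n,\\ u_{n+1}=\alpha_nu_n+(1-\alpha_n)\tilde u_n,\end{cases}$$
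where $u_n=(v_n,x_n)$ and $\tilde u_n=(\tilde v_n,\tilde x_n)$.

The first three lines are equivalent to
$$\begin{gathered}\tilde x_n-x_n=-\gamma_n\bigl(\nabla f_2(x_n)+D^T\tilde v_n/r_n\bigr),\\ \tilde v_n/r_n\in\partial f_1(q_n),\qquad q_n:=D\tilde x_n-(I-\lambda_nDD^T)(\tilde v_n-v_n).\end{gathered}\tag{2.1}$$

Let $\mathcal R$ be the set of $(\gamma,\lambda,\alpha)\in(0,\infty)^2\times[0,1)$ satisfying (R1)–(R3). To any triple we associate
$$\rho=1-\alpha,\quad h=\frac{1-\alpha}2,\quad k=\frac{1+\alpha}2,\quad \ell=\frac\beta\gamma,\quad e=\ell-h,\quad s=\lambda\|D\|^2,\quad\mu=1-\frac1s.$$
Then $h+k=1$ and $k-h=\alpha$, and the three conditions read
$$e>0,\qquad\mu<k^2,\qquad\mu<\psi_\alpha(\ell)\ \text{ if }\alpha>1/5.\tag{2.2}$$

Replacing $(f_1,f_2,D,v_n)$ by $(\gamma f_1(\cdot/\sqrt\lambda),\gamma f_2,\sqrt\lambda D,\sqrt\lambda v_n)$ divides $\gamma_n$ by $\gamma$ and $\lambda_n$ by $\lambda$. In the proofs of Section 3 we may therefore assume
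$$\gamma=\lambda=1,\qquad\beta=\ell,\qquad\|D\|^2=s.\tag{2.3}$$

The dynamic parameters will belong to the following class. We write $\Delta a_n=a_{n+1}-a_n$ for $n\ge0$.

**Definition 2.1.** A real sequence $a$ belongs to $\mathcal S$ if
$$\|a\|_{\mathcal S}=\inf_{a=a'+a''}\Bigl\{\sup_n|a_n'|+\sum_n|\Delta a_n'|+\|a''\|_{\ell^2}\Bigr\}<\infty.$$

Every sequence in $\mathcal S$ converges. If its limit is zero, the $\mathcal S$-norms of its tails tend to zero. A function that is $C^1$ near the limits maps finitely many sequences of $\mathcal S$ to a sequence of $\mathcal S$, since it is Lipschitz there.

## 3 Convergence analysis

### 3.1 General convergence

We start with definitions and lemmas. Sequences indexed by $n\ge0$ are extended by zero to $n<0$. The letter $C$ denotes positive constants that are independent of the horizon $T$ and of the sequences involved. Put
$$\langle p,q\rangle_T=\sum_{n=0}^T\langle p_n,q_n\rangle,\qquad\|p\|_T=\langle p,p\rangle_T^{1/2},\qquad[p]_T=\max_{0\le n\le T}\|p_n\|+\|\Delta p\|_{T-1}.$$
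Termwise products and inner products satisfy $[pq]_T\le2[p]_T[q]_T$.

**Definition 3.1.** A *filter* is a series $N(z)=\sum_{j\in\mathbb Z}\nu_jz^{-j}$ with real, exponentially decaying coefficients. It acts by $(Np)_n=\sum_j\nu_jp_{n-j}$. It is *causal* if $\nu_j=0$ for $j<0$. It is a *multiplier* if $N(1)=1$ and $\nu_j\le0$ for all $j\ne0$.

A multiplier satisfies $\operatorname{Re}N\ge1$ on the unit circle. Splitting the Laurent series of $\log N$ therefore gives
$$N(z)=A(1/z)B(z),\qquad A(1)=B(1)=1,\tag{3.1}$$
where $A$, $B$ and their inverses are causal filters.

**Lemma 3.1.** (i) If $a\in\mathcal S$, then $\sup|a_n|\le\|a\|_{\mathcal S}$, $\|\Delta a\|_{\ell^2}\le2\|a\|_{\mathcal S}$, and
$$\Bigl\|\sum_{n=0}^Ta_n\Delta p_n\Bigr\|\le2\|a\|_{\mathcal S}[p]_{T+1}.$$
(ii) If $A,B$ are causal filters with $A(1)=B(1)=1$, then
$$|\langle Ap,Bq\rangle_T-\langle p,q\rangle_T|\le C[p]_T\|q\|_T.$$

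*Proof.* The first two bounds in (i) are immediate. For the third, use summation by parts for $a'$ and the Cauchy–Schwarz inequality for $a''$.

In (ii) the difference equals $\langle(A-1)p,Bq\rangle_T+\langle p,(B-1)q\rangle_T$. Each of $A-1$ and $B-1$ is $1-z^{-1}$ times a causal filter. Apply Cauchy–Schwarz to the first term and summation by parts to the second. ∎

The next lemma is the Zames–Falb inequality [12, 13]. We include a proof because our subdifferentials may be set-valued.

**Lemma 3.2.** Let $N$ be a multiplier, factored as in (3.1). Let $\phi$ be convex with $\phi\ge\phi(0)=0$, and let $p_n\in\partial\phi(y_n)$ for $n\ge0$. Then $\langle Ay,Bp\rangle_T\ge0$ for every $T$.

*Proof.* Let $P_T$ denote truncation to $n\le T$, and put $y'=A^{-1}P_TAy$. This sequence agrees with $y$ up to time $T$ and decays exponentially. For every bounded $p'$ that agrees with $p$ up to time $T$,
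$$\langle Ay,Bp\rangle_T=\sum_{n\in\mathbb Z}\langle(Ay')_n,(Bp')_n\rangle=\sum_{n\in\mathbb Z}\langle y_n',(Np')_n\rangle.\tag{3.2}$$

Let $\phi_T$ be the maximum of $0$ and the affine functions $\phi(y_n)+\langle p_n,\cdot-y_n\rangle$, $0\le n\le T$. It is Lipschitz, $\phi_T\ge\phi_T(0)=0$, and $p_n\in\partial\phi_T(y_n)$ for $n\le T$. Choose $p_n'\in\partial\phi_T(y_n')$ for $n>T$. The last sum in (3.2) equals
$$\sum_n\langle p_n',y_n'\rangle+\sum_{j\ne0}|\nu_j|\sum_n\langle p_n',y_n'-y_{n+j}'\rangle.$$
The first sum is nonnegative. Each inner sum in the second term is at least $\sum_n\bigl(\phi_T(y_n')-\phi_T(y_{n+j}')\bigr)=0$. ∎

We construct multipliers in the variables
$$\sigma=h\,\frac{z+1}{z-1},\qquad\eta=\sigma+k.$$
For $|z|=1$, $z\neq1$, the number $\sigma$ is imaginary. Moreover, $\rho/(z-1)=\sigma-h=\eta-1$.

**Definition 3.2.** A real rational function
$$m(\sigma)=-a\sigma^2+c\sigma+c'-\frac b{\sigma+k}$$
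is *admissible*, with *leading coefficient* $a$, if $a>0$, $b\ge0$ (with $b=0$ when $k=h$), and $m(\pm h)\ge0$.

**Lemma 3.3.** If $m$ is admissible and $\kappa$ is large enough, then $N=a(\kappa^2-\sigma^2)/m(-\sigma)$ is a multiplier.

*Proof.* The function $m$ is strictly concave on $(-k,\infty)$, and on $\mathbb R$ if $b=0$. Hence $m(0)>0$, and $m$ has a zero in $[h,\infty)$ at which $m'<0$. If $b=0$, its other zero lies in $(-\infty,-h]$. If $b>0$, it has one zero in $(-k,-h]$ and one in $(-\infty,-k)$. These are all the zeros, so they are simple, and $m'>0$ at the negative ones.

Let $\kappa$ exceed the moduli of these zeros. Partial fractions give
$$N=1+\sum_i\frac{c_i}{\kappa_i\pm\sigma},\qquad c_i>0,\quad\kappa_i\ge h.$$
With $q=(\kappa_i-h)/(\kappa_i+h)\in[0,1)$ we have
$$\frac{\kappa_i+h}{\kappa_i+\sigma}=\frac{z-1}{z-q}=1-(1-q)\sum_{j\ge1}q^{j-1}z^{-j}.$$
Changing the sign of $\sigma$ replaces $z$ by $1/z$. The assertion follows. ∎

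The algorithm will enter through the matrix
$$G_{\ell,\mu}(\sigma)=\begin{pmatrix}\eta-\mu/\eta&\eta\\ \sigma-h&\sigma+e\end{pmatrix},\qquad e=\ell-h.$$
The following construction is the main step of the proof.

**Lemma 3.4.** Let $\ell>h$ and $0<\mu<k^2$. Assume one of the following:

- (I) $\ell\le2h$, and either $\alpha\le1/5$ or $\mu\le\psi_\alpha(\ell)$;
- (II) $\ell>2h$ and $\mu=2k\ell$.

Then there are admissible $m_1,m_2$ with the same leading coefficient such that, for every imaginary $\sigma$, the Hermitian part $H$ of $G_{\ell,\mu}\operatorname{diag}(m_1,m_2)$ is positive semidefinite and $\operatorname{Re}(\bar\eta m_1)\ge|\eta|^2/C$.

*Proof.* Put $\theta=-\sigma^2\ge0$ and $U=|\eta|^2=k^2+\theta$. The entries of $H$ are
$$H_{11}=\operatorname{Re}(\eta m_1)-\frac\mu U\operatorname{Re}(\bar\eta m_1),\qquad H_{22}=\operatorname{Re}\bigl((\sigma+e)m_2\bigr),$$
$$2H_{12}=\eta\,m_2(\sigma)-(\sigma+h)\,m_1(-\sigma).$$

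*Case (I).* Put $\delta=k^2-\mu$, $a=\delta+eh$ and $\Pi=\delta\ell k+2\mu eh$. Define
$$m_1(\sigma)=\delta(\ell+\sigma)(k-\sigma)+eh\bigl(2\mu+\sigma(k-\sigma)\bigr),\qquad m_2(\sigma)=\frac{\sigma+h}{\sigma+k}\,m_1(-\sigma).$$
Both have leading coefficient $a$. We have $m_1(h)>0$ and $m_1(-h)=\alpha e(1-\mu)\ge0$, so $m_1$ is admissible.

If $\alpha=0$, then $m_2(\sigma)=m_1(-\sigma)$. Otherwise $m_2(-h)=0$, $m_2(h)=2hm_1(-h)\ge0$, and the residue of $m_2$ at $-k$ is $-2\alpha\mu eh<0$. So $m_2$ is admissible too.

By construction $H_{12}=0$. With $c=ak-\delta\ell$ we have $m_1=a\theta+\Pi+c\sigma$, and hence
$$\eta m_1=k\Pi+\delta\ell\theta+\sigma(a\theta+\Pi+kc),\qquad\operatorname{Re}(\bar\eta m_1)=k\Pi+\bigl(\delta(2k-\ell)+2keh\bigr)\theta.$$
The last expression is at least $U/C$, because $\ell\le2h\le2k$. Using $UH_{22}=\operatorname{Re}\bigl((eh-\theta+\ell\sigma)\overline{\eta m_1}\bigr)$ and expanding, we find
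$$UH_{11}=\delta P,\qquad UH_{22}=ehP,$$
where
$$P=\ell\theta^2+\bigl(2\ell k^2-\mu(2k-\ell)\bigr)\theta+k\Pi=\ell U^2-\mu(2k-\ell)U+2k\mu\alpha(1-\ell).$$

If $\alpha\le1/5$, then $3\ell>3h\ge2k$. The coefficient of $\theta$ is then at least $k^2(3\ell-2k)>0$, so $P\ge0$. If $\mu\le\psi_\alpha(\ell)$, the discriminant of $P$ as a polynomial in $U$ is
$$\mu\bigl(\mu(2k-\ell)^2-8k\alpha\ell(1-\ell)\bigr)\le0,$$
and again $P\ge0$.

*Case (II).* The assertion is invariant under multiplying $\sigma,h,k,e$ by a positive number and $\mu$ by its square, and we do not use $h+k=1$ here. So let $k=1$. Then $0<h<e$ and $\mu=2\ell<1$. Put
$$t=1-2e,\qquad\epsilon=e-h,\qquad W=-\sigma^2-t,$$
$$j=\max\Bigl\{0,\frac{t^2-h}{t-h}\Bigr\},\qquad a=e+j,\qquad b=t-h-(1-h)j.$$
Then $2h<t<1-h$ and $0\le j\le t$. Also $b>0$, because $b$ equals either $t-h$ or $h(1-t)^2/(t-h)$. Define
$$m_1=jW+(1+\sigma)(t-e\sigma),\qquad m_2=(1-e)(t+h\sigma)+W\Bigl(a+\frac b\eta\Bigr).$$
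Both have leading coefficient $a$. Expansion gives the identity
$$\eta\,m_2(\sigma)-(\sigma+h)m_1(-\sigma)=-2\epsilon\sigma(\sigma+t).\tag{3.3}$$

We check admissibility. The residue of $m_2$ at $-1$ is $-b(1+t)<0$. By (3.3), $(1-h)m_2(-h)=2\epsilon h(t-h)>0$. Since $a(1-h)+b=1-e-h-eh\le(1-e)(1-h)$,
$$m_2(h)=(t+h^2)\Bigl(1-e-a-\frac b{1+h}\Bigr)\ge0.$$
From $j\le t<1-h$ we obtain
$$m_1(-h)=(1-h)(t+eh)-j(t+h^2)\ge0,$$
$$m_1(h)=(1+h)(t-eh)-j(t+h^2)\ge e(2t-h)+h\bigl(t-h(e+t)\bigr)>0.$$

On the imaginary axis,
$$\operatorname{Re}(\eta m_1)=jW+t+(4e-1)\theta,\qquad\operatorname{Re}(\bar\eta m_1)=jW+tU=t(1-j)+(j+t)\theta\ge U/C.$$
We also have $U=W+2(1-e)$ and $\operatorname{Re}\frac{\sigma+e}{\eta}=\frac12+\frac W{2U}$. Therefore
$$H_{11}=Q_1+\frac{\ell j}{1-e}\frac{W^2}U,\qquad H_{22}=Q_2+\frac b2\frac{W^2}U,\qquad|H_{12}|^2=\epsilon^2\theta(\theta+t^2),$$
where
$$Q_1=2\epsilon t+c_1W,\qquad c_1=4e-1+\frac{j(t-h)}{1-e},$$
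$$Q_2=(1-e)\epsilon t+c_2W,\qquad c_2=ae-h(1-e)+\frac b2.$$
These coefficients satisfy $(1-e)c_1+2c_2=\epsilon(2+t)$. Consequently the terms of degree $0$ and $1$ in $W$ cancel in $Q_1Q_2-|H_{12}|^2$, and
$$Q_1Q_2-|H_{12}|^2=(c_1c_2-\epsilon^2)W^2=\tfrac12(2\epsilon-c_1)\bigl(h-t^2+j(t-h)\bigr)W^2.$$

If $t^2\ge h$, the right side vanishes. Otherwise $j=0$, and it equals $\frac12(1-2\ell)(h-t^2)W^2\ge0$. Thus $Q_1Q_2\ge|H_{12}|^2>0$ for $\theta>0$. Both $Q_i$ are positive at $\theta=t$, so by continuity they are positive for all $\theta>0$. Hence $H\succeq0$ for all $\theta\ge0$. ∎

**Lemma 3.5.** Assume (2.2) and (2.3). There are multipliers $N_1,N_2$ with the following property. For $|z|=1$, $z\ne1$, all complex vectors $y,g$, and $w=D^Ty$, the quantity
$$\Phi=\operatorname{Re}\Bigl[N_1\Bigl(\eta\,w^*(w+g)+\frac{\|y\|^2-\|w\|^2}\eta\Bigr)+N_2\,g^*\bigl((\sigma-h)w+(\sigma+e)g\bigr)\Bigr]$$
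satisfies $C\Phi\ge\|g\|^2+\|w\|^2+\|y/\eta\|^2$.

*Proof.* Choose $\mu'$ with $\max\{\mu,0\}<\mu'<k^2$, and with $\mu'<\psi_\alpha(\ell)$ if $\alpha>1/5$. Next choose $\ell'\in(h,\ell)$ so that Lemma 3.4 applies to $(\ell',\mu')$:

- If $\alpha\le1/5$, take any such $\ell'\le2h$.
- If $\alpha>1/5$ and $\ell\le2h$, take $\ell'$ slightly below $\ell$.
- If $\alpha>1/5$ and $\ell>2h$, take $\ell'=\max\{2h,\mu'/(2k)\}$, noting that $\psi_\alpha(2h)=4kh$.

Let $m_1,m_2$ be the resulting functions. Let $N_1,N_2$ be their multipliers from Lemma 3.3, with a common $\kappa$. On the unit circle $N_i=a(\kappa^2+|\sigma|^2)/\overline{m_i}$. Hence the Hermitian part of $\operatorname{diag}(N_1,N_2)G_{\ell',\mu'}$ is congruent to $H$, and is positive semidefinite. Moreover,
$$\operatorname{Re}\frac{N_1}\eta=\frac{a(\kappa^2+|\sigma|^2)\operatorname{Re}(\bar\eta m_1)}{|m_1|^2|\eta|^2}\ge\frac1{C|\eta|^2}.$$
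Subtract from $\Phi$ the quadratic form of this Hermitian part at $(w,g)$. Since $(1-\mu')s<1$ and $\operatorname{Re}N_2\ge1$, we get
$$\Phi\ge(\ell-\ell')\|g\|^2+\operatorname{Re}\frac{N_1}\eta\,\bigl(\|y\|^2-(1-\mu')\|w\|^2\bigr)\ge\frac{\|g\|^2+\|y/\eta\|^2}C.$$

For the trivial multipliers $N_1=N_2=1$, the corresponding quantity is
$$k\|w\|^2+\alpha\operatorname{Re}w^*g+e\|g\|^2+k\frac{\|y\|^2-\|w\|^2}{|\eta|^2}\ge\frac k2\|w\|^2-C\bigl(\|g\|^2+\|y/\eta\|^2\bigr).$$
As $\Phi$ is linear in $(N_1,N_2)$, the multipliers $(1-\tau)N_i+\tau$ have the required property for small $\tau>0$. ∎

Fix these multipliers and their factors $A_i,B_i$ from (3.1). Given real vector sequences $y,g$, set $X_0=0$, $V_0=0$, and
$$\begin{gathered}w=D^Ty,\qquad d=-w-g,\qquad b=y-V,\qquad\Delta X=\rho d,\qquad\Delta V=\rho b,\\ \bar p=D(X+d+D^Tb)-b,\qquad\bar\xi=X-\ell g.\end{gathered}\tag{3.4}$$
These are the linear relations of Algorithm 1 with constant parameters. Put
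$$L_T=-\langle A_1y,B_1\bar p\rangle_T-\langle A_2g,B_2\bar\xi\rangle_T,\qquad M_T=[X]_{T+1}+[V]_{T+1}+\|g\|_T.$$
Each of $\|d\|_T$, $\|w\|_T$, $\|b\|_T$ and $[y]_T$ is at most $CM_T$.

**Lemma 3.6.** For all $y,g$ and $T$, we have $M_T^2\le C\max_{0\le t\le T}L_t$.

*Proof.* Put $R_T=\|g\|_T+\|w\|_T+\|b\|_T$. We first show that
$$R_T^2\le CL_T.\tag{3.5}$$
Neither side changes if we replace $y$ by $A_1^{-1}P_TA_1y$ and $g$ by $A_2^{-1}P_TA_2g$. After this replacement, $y,g,w,d$ decay exponentially and $X$ converges. The sequences $V,b$ also decay exponentially, since $V_{n+1}=\alpha V_n+\rho y_n$. By (3.2),
$$L_T=-\sum_n\langle y_n,(N_1\bar p)_n\rangle-\sum_n\langle g_n,(N_2\bar\xi)_n\rangle.$$

Write $N_iX=X+(N_i-1)X$, and let $\hat y=\sum_ny_nz^{-n}$, with the same notation for the other sequences. Since $N_i(1)=1$, the sequence $(N_i-1)X$ decays exponentially and has transform $(N_i-1)(\sigma-h)\hat d$. Also $\hat b=\hat y/\eta$. The terms containing the unfiltered $X$ add up to
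$$\sum_n\langle d_n,X_n\rangle=\frac{\|\lim X_n\|^2}{2\rho}-h\sum_n\|d_n\|^2\ge\frac1{2\pi}\int_{|z|=1}\operatorname{Re}(\sigma-h)\,\|\hat d\|^2\,|dz|.$$
Parseval's identity for the remaining terms now gives $L_T\ge\frac1{2\pi}\int\Phi(\hat y,\hat g)\,|dz|$. Lemma 3.5 yields (3.5).

Next, Lemma 3.1(ii) gives, for $t\le T$,
$$L_t=\langle d,X\rangle_t+\langle V,b\rangle_t+O(M_TR_T)=\frac{\|X_{t+1}\|^2+\|V_{t+1}\|^2}{2\rho}+O(M_TR_T).$$
Hence $M_T^2\le C(\max_{t\le T}L_t+M_TR_T)$. Young's inequality and (3.5) finish the proof. ∎

We can now prove the main result.

**Theorem 3.1.** Suppose that $(\gamma_n),(\lambda_n),(\alpha_n)\in\mathcal S$ and that their limit $(\gamma,\lambda,\alpha)$ lies in $\mathcal R$. Then, for every initial point, Algorithm 1 satisfies $\sum_n\|\tilde u_n-u_n\|^2<\infty$, and there is $(\bar y,\bar x)\in Z$ such that
$$x_n\to\bar x,\qquad v_n\to(\gamma/\lambda)\bar y.$$
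In particular, $x_n$ converges to a solution of (1.1).

*Proof.* Assume (2.3), put $\rho_n=1-\alpha_n$, and fix $u^*=(y^*,x^*)\in Z$. Let $\varepsilon$ be the sum of the $\mathcal S$-norms of the null sequences
$$\gamma_n-1,\quad\lambda_n-1,\quad r_n-1,\quad\rho_n-\rho,\quad a_n=\frac{\gamma_n\rho_n}\rho-1,\quad\tilde a_n=\frac{r_{n+1}\rho}{\rho_n}-1.$$
Starting from a later index makes $\varepsilon$ as small as we wish; assume $\varepsilon\le\rho/2$. The constants below depend only on the problem, the limit parameters and $u^*$. They do not depend on the starting index.

*Step 1: the convexity inequality.* Put
$$y_n=\tilde v_n/r_n-y^*,\qquad p_n=q_n-Dx^*,$$
$$g_n=\nabla f_2(x_n)-\nabla f_2(x^*),\qquad\xi_n=x_n-x^*-\ell g_n.$$
By (2.1), $p_n\in\partial\phi_1(y_n)$ and $\xi_n\in\partial\phi_2(g_n)$, where
$$\phi_1(y)=f_1^*(y^*+y)-f_1^*(y^*)-\langle Dx^*,y\rangle,$$
$$\phi_2(g)=f_2^*(\nabla f_2(x^*)+g)-f_2^*(\nabla f_2(x^*))-\langle x^*,g\rangle-\tfrac\ell2\|g\|^2.$$
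The conjugate $f_2^*$ is $\ell$-strongly convex. So both $\phi_i$ are convex and satisfy $\phi_i\ge\phi_i(0)=0$. Apply (3.4) to these sequences $y,g$. Lemma 3.2 gives
$$L_T\le\langle A_1y,B_1(p-\bar p)\rangle_T+\langle A_2g,B_2(\xi-\bar\xi)\rangle_T.\tag{3.6}$$
We shall bound the right side by $CM_TK_T$, where
$$K_T=\|u_0-u^*\|+\varepsilon(1+M_T).$$

*Step 2: the primal error.* Let $E_n=x_n-x^*-X_n$. Since $\tilde x_n-x_n=\gamma_nd_n$, we have $\Delta E_n=a_n\Delta X_n$. Summation by parts gives
$$\rho\langle d,E\rangle_T=\langle X_{T+1},E_{T+1}\rangle-\frac12\sum_{n=0}^Ta_n\bigl(\Delta\|X_n\|^2+\|\Delta X_n\|^2\bigr).$$
By Lemma 3.1(i),
$$[E]_{T+1}\le CK_T,\qquad|\langle d,E\rangle_T|\le CM_TK_T.\tag{3.7}$$

*Step 3: the dual error.* Let $F_n=v_n-r_n(V_n+y^*)$ and $c_n=\tilde v_n-v_n-b_n$. Then $c_n=(r_n-1)b_n-F_n$, and
$$F_{n+1}=\alpha_nF_n+(r_n\rho_n-r_{n+1}\rho)b_n-\Delta r_n\,(V_n+y^*).$$
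Here $0\le\alpha_n\le1-\rho/2$ and $\|\Delta r\|_{\ell^2}\le2\varepsilon$. Therefore
$$\|F\|_{T+1}+\|c\|_T\le CK_T.\tag{3.8}$$
The recursion for $F$ can be rewritten as
$$c_n=\tilde a_nb_n+\frac{\Delta F_n}{\rho_n}+\frac{\Delta r_n}{\rho_n}(V_n+y^*).$$
We take the inner product of each of the three terms with $V_n$ and sum over $n\le T$.

For the first term, use $\langle V_n,b_n\rangle=\frac1{2\rho}\Delta\|V_n\|^2-h\|b_n\|^2$. Lemma 3.1(i) bounds the sum by $C\varepsilon M_T^2$.

For the second, the sequence $V_n/\rho_n$ has $[\,\cdot\,]_{T+1}$-norm at most $CM_T$. Summation by parts and (3.8) give the bound $CM_TK_T$.

For the third, $t_n=\langle V_n,V_n+y^*\rangle/\rho_n$ satisfies $t_0=0$ and $[t]_{T+1}\le CM_T(1+M_T)$. Thus
$$\Bigl|\sum_{n=0}^Tt_n\Delta r_n\Bigr|=\Bigl|(r_{T+1}-1)t_{T+1}-\sum_{n=0}^T(r_{n+1}-1)\Delta t_n\Bigr|\le C\varepsilon M_T(1+M_T).$$
Altogether,
$$|\langle V,c\rangle_T|\le CM_TK_T.\tag{3.9}$$

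*Step 4: a stability estimate.* By (2.1) and (3.4),
$$\xi-\bar\xi=E,\qquad p-\bar p=D(E+J)-c,$$
where $J_n=(\gamma_n-1)d_n+D^T\bigl((\lambda_n-1)b_n+\lambda_nc_n\bigr)$. In particular, $\|J\|_T\le CK_T$. Insert these expressions in (3.6), and apply Lemma 3.1(ii) and (3.7)–(3.9):
$$L_T\le-\langle d,E\rangle_T-\langle V,c\rangle_T+CM_TK_T\le CM_TK_T.$$
Both $M_T$ and $K_T$ are nondecreasing in $T$. Lemma 3.6 therefore gives
$$M_T\le C\bigl(\|u_0-u^*\|+\varepsilon+\varepsilon M_T\bigr).$$
Once $C\varepsilon\le1/2$, the last term can be absorbed. Letting $T\to\infty$ and using (3.7) and (3.8), we obtain
$$\sup_n\|u_n-u^*\|+\|\tilde u-u\|_{\ell^2}+\|g\|_{\ell^2}+\|w\|_{\ell^2}\le C\bigl(\|u_0-u^*\|+\varepsilon\bigr).\tag{3.10}$$

*Step 5: convergence.* By (3.10), $(u_n)$ is bounded and $\tilde u-u\in\ell^2$. Let $u_{n_i}\to\bar u$. The graph of $\partial f_1$ is closed, so (2.1) shows that $\bar u\in Z$. Now apply (3.10) with $u^*=\bar u$, starting from the index $n_i$. The right side tends to zero as $i\to\infty$. Hence $u_n\to\bar u$. ∎

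The next theorem shows that no point can be added to $\mathcal R$, not even a boundary point.

**Theorem 3.2.** Prescribe $\beta$ and $\|D\|$. Let $\gamma,\lambda>0$ and $\alpha\in[0,1)$ be constant parameters with $(\gamma,\lambda,\alpha)\notin\mathcal R$. Then there are a problem (1.1), with $\dim\mathcal X\le2$, $\dim\mathcal Y=1$ and $Z\ne\emptyset$, and an initial point for which $(x_n)$ does not converge.

*Proof.* Assume (2.3). If (R1) fails, take $f_1=0$ and $f_2(x)=x^2/(2\ell)$ on $\mathbb R$. Then $x_{n+1}=(1-\rho/\ell)x_n$, and the factor is at most $-1$.

Now let $e>0$. For $\tau\in[0,1]$ take $\mathcal X=\mathbb R^2$,
$$D=\sqrt s\,\bigl(\sqrt\tau,\ \sqrt{1-\tau}\bigr),\qquad f_2(x)=\frac{(x^{(2)})^2}{2\ell},$$
and let $f_1$ be the indicator function of $\{0\}$. Then $0\in Z$, the algorithm is linear, and the inclusion in (2.1) means $q_n=0$. Put
$$\chi(\sigma)=(\sigma+k)^2(\tau\sigma+\ell-\tau h)-\mu(\sigma+e).$$

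Suppose that $\chi$ has a zero $\sigma$ with $\operatorname{Re}\sigma\ge0$. Then $\sigma\ne h$, since $\chi(h)=\ell(1-\mu)>0$. So $z=(\sigma+h)/(\sigma-h)$ satisfies $|z|\ge1$ and $z\ne1$. Consider
$$\tilde v_n=z^n,\qquad v_n=\frac{\sigma-h}\eta z^n,\qquad x_n=-(\sigma-h)\sqrt s\Bigl(\sqrt\tau,\ \frac{\ell\sqrt{1-\tau}}{\sigma+e}\Bigr)z^n.$$
The first line of (2.1) gives $\tilde x_n-x_n=x_n/(\sigma-h)$. Thus the relaxation step holds, and
$$q_n=-\frac{s\chi(\sigma)}{\eta(\sigma+e)}z^n=0.$$
The real and imaginary parts are therefore trajectories of the algorithm. For at least one of them, $x_n$ does not converge. It remains to choose $\tau$ so that such a zero exists.

If (R2) fails, take $\tau=1$ and $\sigma=\sqrt\mu-k\ge0$.

If only (R3) fails, then $\alpha>1/5$ and $\psi_\alpha(\ell)\le\mu<k^2$. Take
$$\tau=0\quad\text{if }\ell\ge2h,\qquad\tau=\frac{\ell(1-\alpha-\ell)}{\alpha(2k-\ell)}\quad\text{if }\ell<2h.$$
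In the second case $\tau\le1$. Indeed, $\tau>1$ would mean $\ell(1-\ell)>2k\alpha$. Since $2k-\ell<2k-h<4\alpha$, this would give $\psi_\alpha(\ell)>k^2$, a contradiction.

Write $\chi=a_3\sigma^3+a_2\sigma^2+a_1\sigma+a_0$. Then $a_2>0$ and
$$a_1a_2-a_0a_3=2k(\ell+\alpha\tau)^2-\mu\bigl(\ell+(2k-\ell)\tau\bigr)=\bigl(\psi_\alpha(\ell)-\mu\bigr)\bigl(\ell+(2k-\ell)\tau\bigr)\le0.$$
By the Routh–Hurwitz criterion, this quantity is positive whenever all zeros lie in the open left half-plane, also when $a_3=0$. Hence the required zero exists. ∎

**Corollary 3.1.** Constant stepsizes $\gamma,\lambda$ give convergence on every problem for some constant $\alpha\in[0,1)$ if and only if
$$(1-2\beta/\gamma)\,\lambda\|D\|^2<1.$$
In particular, every $\lambda$ can be used when $\gamma\le2\beta$, and every $\gamma$ when $\lambda\|D\|^2\le1$.

*Proof.* The condition says $\mu<2\ell$. If it holds, then (2.2) holds for $\alpha$ close to $1$. Conversely, assume (2.2). If $\alpha\le1/5$, then $\mu<k^2<2h<2\ell$. If $\alpha>1/5$, then $\mu<\psi_\alpha(\ell)\le(1+\alpha)\ell<2\ell$, because $4\alpha(1-\ell)\le(1+\alpha-\ell)^2$. ∎

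**Remark 3.1.** In the range (1.2), the sequence $\alpha_n$ may vary as freely as in [1]. Suppose that $(\gamma_n),(\lambda_n)\in\mathcal S$ satisfy (1.2) and have positive limits, and that $0<\liminf\alpha_n\le\limsup\alpha_n<1$. By [2], the map $u_n\mapsto\tilde u_n$ is nonexpansive for the norm $(\|x\|^2+\lambda_n\|v\|^2)^{1/2}$. It fixes $(r_ny^*,x^*)$. Under (2.3), this gives for large $n$
$$\Delta\|u_n-u^*\|^2+\frac{\|\tilde u_n-u_n\|^2}C\le(1-\lambda_n)\Delta\|v_n-y^*\|^2+2(\gamma_n-\lambda_n)\Delta\langle y^*,v_n-y^*\rangle.$$
Start from a late index, and put $\varepsilon=\|(\gamma_n-1)\|_{\mathcal S}+\|(\lambda_n-1)\|_{\mathcal S}$ and $M=[u-u^*]_{T+1}+\|\tilde u-u\|_T$. Summing and using Lemma 3.1(i), we get $M^2\le C(\|u_0-u^*\|^2+\varepsilon M^2+\varepsilon M)$. So $M\le C(\|u_0-u^*\|+\varepsilon)$ for small $\varepsilon$, and Step 5 above gives convergence.

### 3.2 Linear convergence rate for special cases

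The assumptions that give a linear rate in [1, 2] give one on all of $\mathcal R$.

**Theorem 3.3.** Let the parameters be constant and belong to $\mathcal R$. If $f_2$ is strongly convex and $D$ has full row rank, then the algorithm has a unique fixed point $u^*$, and there are $C>0$ and $q\in(0,1)$ such that
$$\|u_n-u^*\|\le Cq^n\|u_0-u^*\|.$$

*Proof.* Assume (2.3), so that the fixed points are the elements of $Z$, and fix $u^*\in Z$. The hypotheses give $\|x_n-x^*\|\le C\|g_n\|$ and $\|v_n-y^*\|\le C\|w_n\|+\|\tilde v_n-v_n\|$. Put $S_j=\sum_{n\ge j}\|u_n-u^*\|^2$. Estimate (3.10), with $\varepsilon=0$ and starting index $j$, yields
$$S_j\le C\|u_j-u^*\|^2=C(S_j-S_{j+1}).$$
Thus $S_{j+1}\le(1-1/C)S_j$, which proves the rate. Uniqueness follows because $u^*\in Z$ was arbitrary. ∎

## 4 Connections to other results

### 4.1 Stepsize conditions for splitting methods

For $\lambda\|D\|^2<1$, PDFP²O is a forward-backward method in a suitable metric; see [7]. The results of [8, 9] on under-relaxed forward-backward splitting then allow $\gamma<2(1+\alpha)\beta$. Table 1 compares the resulting ranges. For every $\alpha>0$, the region $\mathcal R$ exceeds the earlier ranges in both stepsizes.

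**Table 1.** Conditions for constant parameters.

| Analysis | $\alpha$ | $\gamma/\beta$ | $s$ | Exact |
|---|---|---|---|---|
| [1, 2] | $(0,1)$ in [1], $[0,1)$ in [2] | $<2$ | $\le1$ | no |
| [7] with [8, 9] | $[0,1)$ | $<2(1+\alpha)$ | $<1$ | no |
| [5, 6] | $0$ | $<2$ | $<4/3$ | for $\alpha=0$ |
| Theorems 3.1, 3.2 | $[0,1)$ | $<\frac2{1-\alpha}$ | $<\frac4{(1-\alpha)(3+\alpha)}$, and (R3) | yes |

For $D=I$ and $\lambda=1$, Algorithm 1 is the relaxed proximal gradient method. In that case the condition (R1) on the product of stepsize and relaxation is known; see Salzo [10].

Nilsson, Åkerman and Giselsson [11] found the exact region of an extended Douglas–Rachford method. They derived from it a doubly relaxed Chambolle–Pock method with arbitrarily large steps. Their work also uses properties of subdifferentials beyond monotonicity, but their methods contain no gradient step.

Our results concern whether the algorithm converges; we do not claim that larger steps make it faster. Over-relaxation ($\alpha<0$) lies outside the setting of [1] and is not treated here.

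### 4.2 Multipliers and dynamic parameters

Multipliers and their factorization come from absolute stability theory [12, 13], where rational multipliers with real poles are also classical [14]. Lessard, Recht and Packard [15] brought this approach to optimization, and [16] gives a related computer-aided analysis of primal-dual methods. The new ingredient here is the explicit pair of functions in Lemma 3.4, which covers every parameter triple not excluded by a quadratic example.

Summable variation is the customary hypothesis for variable metrics [17] and for splitting methods whose fixed points depend on the stepsize [18]. The absorption of square-summable perturbations by squared residuals has a precedent in the accuracy criterion of Han and He [19].

## 5 Examples

**Example 5.1.** Table 2 evaluates (R1)–(R3). Convergence on every problem holds exactly when $\lambda\|D\|^2$ is smaller than the entry. A dash means that no $\lambda$ works. The three numerical entries in the last two columns are determined by the coupling condition (R3).

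**Table 2.** Exact thresholds for $\lambda\|D\|^2$.

| | $\gamma=\beta$ | $\gamma=3\beta$ | $\gamma=10\beta$ |
|---|---|---|---|
| $\alpha=0$ | $4/3$ | – | – |
| $\alpha=1/2$ | $16/7$ | $49/25$ | – |
| $\alpha=9/10$ | $400/39$ | $30/11$ | $100/81$ |

**Example 5.2.** The variation of the stepsizes has to be restricted, even in the range (1.2). On $\mathbb R^2$ take
$$D=I,\qquad f_1(q)=\|q\|+q^{(2)},\qquad f_2(x)=-x^{(1)}-x^{(2)},\qquad\beta=1.$$
Then $((1,1),0)\in Z$. Let $\lambda_n=\alpha_n=1/2$ and $\gamma_n=1+(-1)^n\epsilon_n$, where $0\le\epsilon_n\le1/2$. If $\sum\epsilon_n^2<\infty$, Theorem 3.1 gives convergence. We show that otherwise $(x_n)$ is unbounded, for every initial point.

Put $\omega_n=\tilde v_n/r_n-(0,1)$. By (2.1),
$$\|\omega_n\|\le1,\qquad q_n=\|q_n\|\omega_n,\qquad\tilde x_n-x_n=\gamma_n\bigl((1,0)-\omega_n\bigr).$$
In particular, $\tilde v_n$ and $v_n$ are bounded, and $x_n^{(1)}$ is nondecreasing.

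Suppose that $(x_n)$ is bounded. Then $(q_n)$ is bounded and $\sum(1-\omega_n^{(1)})<\infty$. Since $(\omega_n^{(2)})^2\le2(1-\omega_n^{(1)})$, the sequences $\omega^{(2)}$, $q^{(2)}$ and $\Delta\tilde x^{(2)}$ lie in $\ell^2$. Hence
$$t_n=(\tilde v_n-v_n)^{(2)}=2(\tilde x_n-q_n)^{(2)}$$
satisfies $\Delta t\in\ell^2$. From $\Delta\tilde v_n^{(2)}=t_{n+1}-t_n/2$ we get $\Delta^2\tilde v^{(2)}\in\ell^2$. As $\tilde v_n^{(2)}=2\gamma_n(1+\omega_n^{(2)})$, it follows that $(\Delta^2\gamma_n)\in\ell^2$. But $|\Delta^2\gamma_n|\ge\epsilon_n$, so $\sum\epsilon_n^2<\infty$. This proves the claim.

The choice $\epsilon_n=1/(2\sqrt{n+1})$ satisfies every hypothesis of [1, Theorem 3.3], and its stepsizes even converge, yet the iterates are unbounded. The proof in [1] treats the fixed points as independent of $n$, whereas their dual component is proportional to $\gamma_n/\lambda_n$. The same choice shows that $\ell^2$ in Definition 2.1 cannot be replaced by $\ell^p$ for any $p>2$.
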